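\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ma}{\mathbf{M}_\alpha}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{The cost of capacity constraints in ramified transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22}
\keywords{branched transportation, transport multi-path, capacity constraint, Monge--Kantorovich problem, good decomposition, Zador formula.}

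\begin{document}

\begin{abstract}
This article determines, up to second order, the cost of ramified optimal transportation in $\R^m$ under a small capacity $c$. The capacity may be imposed on each edge of a transport path or on each component of a transport multi-path. For both formulations and for arbitrary mutually singular measures with compact support, we prove that the normalized optimal cost equals
$W_1+\kappa\, c^{1/m}\int |f|^{1-1/m}+o(c^{1/m})$.
Here $W_1$ is the Monge--Kantorovich distance and $f$ is the density of the absolutely continuous part of the difference of the measures. The constant $\kappa$ does not depend on the measures, and it is strictly larger for multi-paths. We also prove that the two optimal costs differ by a factor of at most $25$, for every capacity and in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

In the Monge--Kantorovich problem every particle pays for its own trip. The least cost of moving a measure $\mu^-$ to a measure $\mu^+$ of the same mass is
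\[
W_1=\min_{\pi\in Plan(\mu^-,\mu^+)}\int|x-y|\,d\pi=\max_{\mathrm{Lip}(u)\le1}\int u\,d(\mu^+-\mu^-).
\]
Ramified (or branched) transportation rewards particles for travelling together. It goes back to Gilbert \cite{gilbert} and was formulated for general measures in \cite{xia2003,msm}; see also the book \cite{book}. A transport path between atomic measures is a weighted directed graph $G$ obeying Kirchhoff's law, and it costs $\Ma(G)=\sum_e w(e)^\alpha|e|$, where $w(e)$ and $|e|$ are the weight and the length of the edge $e$. In general, $Path(\mu^-,\mu^+)$ consists of the rectifiable $1$-currents with boundary $\mu^+-\mu^-$, and a current of multiplicity $\theta$ costs $\int\theta^\alpha d\cH^1$. We work in $\R^m$ and assume throughout that
\[
m\ge2,\qquad q:=1-\frac1m<\alpha<1 .
\]
The condition $\alpha>q$ is the one under which all compactly supported measures of equal mass can be joined at finite cost.

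Real carriers hold only a limited mass $c$. Xia and Sun \cite{XS} considered two ways of building this limit into the theory.

\begin{problem}[\textbf{Capacity on edges}]\label{P0}
For atomic measures $\mu^\pm$, minimize $\Ma(G)$ over the graphs $G\in Path(\mu^-,\mu^+)$ whose weights are at most $c$.
\end{problem}

\begin{problem}[\textbf{Capacity on components}]\label{P1}
Minimize $\sum_k\Ma(T_k)$ over the transport multi-paths $(T_1,T_2,\dots)$, where
\[
T_k\in Path(\mu_k^-,\mu_k^+),\qquad \sum_k\mu_k^\pm=\mu^\pm,\qquad \|\mu_k^-\|=\|\mu_k^+\|\le c .
\]
\end{problem}

Let $V_0(c)$ and $V_1(c)$ be the two infima. The first extends by continuity to general measures (Lemma \ref{lem:graph}). Problem \ref{P0} is the direct formulation, but it may have no solution because parallel edges can collapse. Xia and Sun therefore replaced it by Problem \ref{P1}, which they proved to have a solution with fewer than $2\|\mu^-\|/c+1$ components.

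This leaves two basic questions. What does an optimal network cost when the capacity is much smaller than the total mass? And how much is lost in the replacement, given that edges can exchange mass at a vertex while components cannot? Our main result answers both as $c\to0$, with no regularity assumption on the measures.

\begin{theorem}\label{thm:main}
There are constants $\kappa_0,\kappa_1$, depending only on $m$ and $\alpha$, with
\[
0<\kappa_0<\kappa_1<\infty
\]
and with the following property. Let $\mu^-,\mu^+$ be mutually singular, compactly supported Radon measures on $\R^m$ of equal mass, and let $f$ be the density of the absolutely continuous part of $\mu^+-\mu^-$. Then for $i=0,1$, as $c\to0$,
\begin{equation}\label{eq:main}
c^{1-\alpha}V_i(c)=W_1+\kappa_i\,c^{1/m}\int_{\R^m}|f|^{1-1/m}\,dx+o(c^{1/m}).
\end{equation}
Moreover, for fixed $m$, $\kappa_1/\kappa_0\to\infty$ as $\alpha\downarrow1-1/m$.
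\end{theorem}

Thus both problems reduce to Monge's problem at first order. Branching appears in the second term, which is local: it does not depend on where the mass has to go. At this order the two problems differ whenever $f\ne0$. Nevertheless, their costs are always comparable.

\begin{theorem}\label{thm:compare}
For all compactly supported Radon measures $\mu^\pm$ of equal mass and all $c>0$,
\[
V_0(c)\le V_1(c)\le 25\,V_0(c).
\]
\end{theorem}

Splitting an unconstrained minimizer into equal copies, as in the proof of \cite[Theorem 3.3]{XS}, gives only the factor $\lceil\|\mu^-\|/c\rceil^{1-\alpha}$. We do not claim that $25$ is optimal. The constants $\kappa_i$ are given by the variational formula \eqref{eq:kappa}, and we do not know them in closed form.

The closest earlier asymptotic result is due to Pegon and Petrache \cite{PP}. They extended Zador's formula \cite{zador} to the approximation of a measure by $N$ atoms in the ramified distance. There the atoms have free masses, and nothing is transported beyond them. In \eqref{eq:main} the local term must be separated from a much larger long-range cost, and the local problem has a preferred direction. Brancolini and Wirth \cite{BW} estimated the excess of the ramified cost over $W_1$ up to constant factors in another regime, namely $\alpha\to1$ without capacity, for uniform measures on two parallel faces. In \cite{XS2}, Xia and Sun put the capacity into the integrand and studied existence and structure of minimizers. In vehicle routing, the splitting of the cost into a long-haul part and a local part goes back to Daganzo \cite{daganzo} and to Haimovich and Rinnooy Kan \cite{HR}. Charikar, Khuller and Raghavachari \cite{CKR} proved that forbidding intermediate drops lengthens an optimal delivery tour by a factor of at most $4$. Theorem \ref{thm:compare} is a counterpart for concave costs, and we borrow from this literature the idea of forming full loads and then matching them.

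After collecting tools in \S2, we prove Theorem \ref{thm:compare} in \S3 by a random decomposition of flows on trees. In \S4 we define $\kappa_0$ and $\kappa_1$ through two cell problems. The expansion \eqref{eq:main} is proved in \S5. The upper bound comes from duality. For multi-paths, the lower bound comes from showing that most components consist of a small collecting part, a long trunk and a small distributing part. In \S6 we study a uniform source and separate the two constants. The reason for the gap is that in Problem \ref{P0} a small mass can be moved against the main flow at a linear cost, by leaving a full edge slightly underloaded.

\section{Preliminaries}

All measures are finite and compactly supported, and they are positive unless called signed. We write $\|\nu\|$ for the total variation and $\langle\nu,v\rangle=\int v\,d\nu$. An atomic measure has finitely many atoms, and an \emph{integer measure} is a finite sum of measures $\pm\delta_x$. The letter $C$ denotes positive constants depending only on $m$ and $\alpha$, and in \S5 also on $\mu^\pm$.

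\subsection{Concepts in ramified transportation}
For measures $a,b$ of equal mass, let $d_\alpha(a,b)$ be the minimum of $\Ma$ over $Path(a,b)$. We use the following standard facts. For (F1) and (F2) see \cite{xia2003,book}. For (F3) see \cite{smirnov,PS} and the summary in \cite[\S2]{XS}.

\begin{itemize}
\item[(F1)] The minimum is attained. The function $d_\alpha$ satisfies the triangle inequality and is continuous under weak convergence of measures in a fixed compact set. Between atomic measures there is an optimal path which is a finite graph without cycles, with weights at most $\|a\|$.
\item[(F2)] If $a,b$ are supported in a $k$-dimensional cube of side $L$, where $1\le k\le m$, then
\[
d_\alpha(a,b)\le\frac{\sqrt k\,L}{2^{1-k(1-\alpha)}-1}\,\|a-b\|^\alpha .
\]
\item[(F3)] An optimal path $T$, with carrier $M$, multiplicity $\theta$ and orientation $\xi$, is acyclic: no nonzero subcurrent of $T$ has zero boundary. It has a \emph{good decomposition} $T=\int I_\gamma\,d\eta(\gamma)$ into simple curves, almost all of which run in $M$ in the direction $\xi$, up to $\cH^1$-null sets. The initial and final points are distributed as $(a-b)^+$ and $(b-a)^+$. For $\cH^1$-a.e.\ $z\in M$ one has $\theta(z)=\eta(\Gamma_z)\le\|a\|$, where $\Gamma_z$ is the set of curves through $z$.
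\end{itemize}

By Birkhoff's theorem and Kantorovich duality, any points $x_1,y_1,\dots,x_N,y_N$ satisfy
\begin{equation}\label{eq:match}
\min_{\text{permutations }\pi}\ \sum_k|x_k-y_{\pi(k)}|=\max_{\mathrm{Lip}(v)\le1}\ \sum_k\big(v(y_k)-v(x_k)\big).
\end{equation}

\subsection{Shipments and their excess}
The following language covers both problems.

\begin{definition}
A \emph{shipment} is a pair $(a,b)$ of measures with $\|a\|=\|b\|\le c$. A \emph{system} $\cS$ is a finite list of shipments $(a_k,b_k)$. Its boundary, its cost and its \emph{excess} with respect to a $1$-Lipschitz function $v$ are
\[
\partial\cS=\sum_k(b_k-a_k),\qquad J(\cS)=c^{1-\alpha}\sum_kd_\alpha(a_k,b_k),
\]
\[
\Ex(\cS;v)=J(\cS)-\langle\partial\cS,v\rangle .
\]
When $v(x)=\be\cdot x$ for a unit vector $\be$, we write $\Ex(\cS;\be)$. A \emph{graph} is a system of shipments of the form $(w\delta_x,w\delta_y)$, called edges. Edges may overlap.
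\end{definition}

Since $\theta\le c^{1-\alpha}\theta^\alpha$ for $\theta\le c$, (F3) gives
\begin{equation}\label{eq:basic}
|\langle\partial\cS,v\rangle|\le J(\cS),\qquad\text{and so}\qquad 0\le\Ex(\cS;v)\le2J(\cS).
\end{equation}
In particular, deleting shipments never increases the excess. Reversing all shipments and replacing $v$ by $-v$ preserves it. If $c=1$ and $v$ is smooth, the excess of one shipment is, in the notation of (F3),
\begin{equation}\label{eq:exint}
\int_M\big[g(\theta)+\theta(1-\nabla v\cdot\xi)\big]\,d\cH^1,\qquad g(\theta):=\theta^\alpha-\theta\ge0 .
\end{equation}
We define
\begin{align*}
E_0&=\inf\{J(\cS):\partial\cS=\mu^+-\mu^-\},\\
E_1&=\inf\Big\{J(\cS):\sum_k a_k=\mu^-,\ \sum_k b_k=\mu^+\Big\}.
\end{align*}
Clearly $W_1\le E_0\le E_1$. By \cite[Theorem 3.3]{XS}, $E_1=c^{1-\alpha}V_1$, and $E_1$ is attained by a system with fewer than $2\|\mu^-\|/c+1$ shipments. The next lemma says that $E_0=c^{1-\alpha}V_0$.

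\begin{lemma}\label{lem:graph}
For atomic $\mu^\pm$, the infimum defining $E_0$ may be restricted to graphs, and it equals $c^{1-\alpha}$ times the infimum in Problem \ref{P0}. On measures of a fixed mass in a fixed compact set, $E_0$ is weakly continuous.
\end{lemma}

\begin{proof}
Let $\partial\cS=\mu^+-\mu^-$ with $\mu^\pm$ atomic. On a cube containing all supports, take Borel maps $P_j$ with finite range which fix the atoms of $\mu^\pm$ and converge uniformly to the identity. Pushing $\cS$ forward by $P_j$ preserves its boundary, and by (F1) changes its cost by $o(1)$. Again by (F1), each of the new shipments can be replaced by a graph of the same cost. Since $m\ge2$, overlapping edges can be separated by bending them slightly. This proves the first assertion.

If $\|\mu\|=\|\mu'\|\le Nc$, then $N$ copies of $(\mu/N,\mu'/N)$ form a system with boundary $\mu'-\mu$ and cost $(Nc)^{1-\alpha}d_\alpha(\mu,\mu')$. Appending such systems proves the continuity.
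\end{proof}

\subsection{Rounding and partitioning}

\begin{lemma}\label{lem:round}
Let $c/\tau$ be a positive integer, and let $G$ be a graph such that $\partial G/\tau$ is an integer measure. Then there is a graph $G'$ with weights in $\tau\Z$ such that $\partial G'=\partial G$ and
\[
J(G')\le J(G)-(1-2^{\alpha-1})\,c^{1-\alpha}\sum_{e\in G,\ w(e)\le\tau/2}w(e)^\alpha|e| .
\]
\end{lemma}

\begin{proof}
Consider the weights $w'$ on the edges of $G$ which give the boundary $\partial G$ and satisfy $\lfloor w/\tau\rfloor\le w'/\tau\le\lceil w/\tau\rceil$. They are at most $c$, and they form a polytope. Its vertices take values in $\tau\Z$, because incidence matrices of directed graphs are totally unimodular \cite[Chapter 19]{schrijver}. Write $w$ as an average of these vertices. The average of $w'(e)^\alpha$ is at most $w(e)^\alpha$ by concavity. If $w(e)\le\tau/2$, it equals $w(e)\tau^{\alpha-1}\le2^{\alpha-1}w(e)^\alpha$. Some vertex costs no more than the average.
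\end{proof}

\begin{lemma}\label{lem:part}
Let $\mu$ be a measure on a cube of side $L$, let $w>0$ and $N=\lfloor\|\mu\|/w\rfloor$. Then $\mu=\nu_1+\dots+\nu_N+\rho$, where $\|\nu_j\|=w$, $\|\rho\|<w$ and
\[
\sum_j\diam\spt\nu_j\le CLN^q .
\]
\end{lemma}

\begin{proof}
There is a map $\varphi$ from $[0,1]$ onto the cube with $|\varphi(s)-\varphi(t)|\le CL|s-t|^{1/m}$; see \cite{milne}. Lift $\mu$ to $[0,1]$ and cut the lift from left to right into pieces of mass $w$, splitting atoms if necessary. The pieces lie in intervals $I_j$ with disjoint interiors, and $\sum_j|I_j|^{1/m}\le N^q$ by H\"older's inequality.
\end{proof}

\section{Comparison of the two problems}

In this section we prove Theorem \ref{thm:compare}. By scaling we may take $c=1$. The main step is to split a flow on a forest into loads of mass at most one, so that few partial loads use each edge. We use a version of the heavy path decomposition of Sleator and Tarjan \cite{ST}, in which heaviness refers to the flow.

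\begin{lemma}\label{lem:tree}
Let $F$ be a finite directed forest with positive weights $\theta_e$, of any size, whose boundary is $\mu^+-\mu^-$ with $\mu^-\perp\mu^+$. Let numbers $\ell_e\ge0$ be given. Then $F$ is a finite sum of nonnegative flows $F_k$ from $a_k$ to $b_k$ with
\[
\sum_ka_k=\mu^-,\qquad\sum_kb_k=\mu^+,\qquad\|a_k\|\le1,\qquad\sum_eN_e\ell_e\le12\sum_e\ell_e ,
\]
where $N_e$ is the number of flows $F_k$ whose weight on $e$ lies in $(0,1)$.
\end{lemma}

\begin{proof}
By inserting edges with $\ell_e=0$ and deleting edges of weight zero, we may assume that all degrees are at most three and that the sources and targets are the leaves. Root each tree at a leaf. At an interior vertex, call a child edge of largest weight \emph{heavy}, and call the other child edge, if there is one, \emph{light}. The root edge is also called light. The edges split into \emph{chains}, each formed by a light edge and the heavy edges that follow it. At a vertex with parent edge $e$, heavy child $e_1$ and light child $e_2$, the balance equation leaves two cases. Orientations are understood relative to the root.
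\begin{itemize}
\item[(A)] The three edges have the same orientation, $\theta_{e_1}=\theta_e-\theta_{e_2}$, and $\theta_{e_2}\le\theta_e/2$.
\item[(B)] The edge $e_2$ is opposite to $e$ and $e_1$, and $\theta_{e_1}=\theta_e+\theta_{e_2}$.
\end{itemize}

Give each chain and each root its own copy of $[0,\infty)$. The points of these copies are \emph{particles}, and the intervals $[j,j+1)$ are \emph{colours}. A \emph{string} is a finite ordered list of intervals, each contained in one colour. Such an interval is \emph{partial} if it is not a whole colour. An interval of a half-line, cut at the integers, is a string with at most two partial intervals.

Going down from the root, we assign to each edge $e$ a random string of total length $\theta_e$. The root edge receives an initial interval of the half-line of the root. Suppose that the first edge $e_0$ of a chain has received the string $I_0$. Every edge of the chain will carry a contiguous part $I$ of $I_0$ and an interval $I'$ of the half-line of the chain. Initially $I=I_0$ and $I'=[0,0)$. Nothing changes at a vertex of degree two. In case (B), extend $I'$ to the right by the length $\theta_{e_2}$, and assign the added interval also to $e_2$. In case (A), let $r=\theta_{e_2}/\theta_e\le1/2$. Remove the first fraction $r$ of $I'$ and, according to a fair coin, the first or the last fraction $r$ of $I$. The two removed parts form the string of $e_2$.

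Let $n(e)$ be the number of partial intervals on $e$. Every edge $e$ of the chain has $n(e)\le n(e_0)+4$. In case (B), $n(e_2)\le2$. In case (A) the two possible parts of $I$ are disjoint. Hence, given the earlier coins, each partial interval of $I_0$ passes uncut to $e_2$ with probability at most $1/2$. Any other partial interval on $e_2$ lies at an end of one of the two removed parts. Therefore
\[
\mathbb E\,n(e_2)\le\tfrac12\,\mathbb E\,n(e_0)+4 .
\]
By induction, $\mathbb E\,n(e)\le8$ on light edges and $\mathbb E\,n(e)\le12$ on all edges. Fix an outcome with $\sum n(e)\ell_e\le12\sum\ell_e$.

A particle in use is introduced once, either on a root edge or on two oppositely oriented child edges. Afterwards it always passes to exactly one child edge of the same orientation. So the edges carrying it form a directed path from a source to a target. Let $F_k$ be the flow of the particles of the $k$-th colour. Then $N_e\le n(e)$, and the lemma follows.
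\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Suppose first that $\mu^\pm$ are atomic. Their common part can stay in place at no cost, so we may assume $\mu^-\perp\mu^+$. Let $G$ be a graph with boundary $\mu^+-\mu^-$, and put $\psi(\theta)=\min(\theta,1)^\alpha$. Minimize the concave function $\sum_e\psi(\theta_e)|e|$ over all nonnegative weights on the edges of $G$ with this boundary, ignoring the capacity. The minimum is attained at a vertex of this polyhedron, that is, on a forest $F$, and it is at most $J(G)$. Apply Lemma \ref{lem:tree} with $\ell_e=\psi(\theta_e)|e|$.

If $F_k$ has no edge of weight one, keep the shipment $(a_k,b_k)$. Otherwise its edges of weight one are those shared by all its particles, and they form a directed path from a point $p_k$ to a point $p_k'$. Remove this path and keep the shipments $(a_k,\delta_{p_k})$ and $(\delta_{p'_k},b_k)$. The resulting system $\cS$ satisfies
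\[
J(\cS)\le\sum_eN_e\psi(\theta_e)|e|\le12J(G),\qquad \sum_k(\delta_{p_k'}-\delta_{p_k})=\mu^+-\mu^--\partial\cS .
\]
By \eqref{eq:match} and \eqref{eq:basic}, the points $p_k$ can be matched to the points $p'_{\pi(k)}$ with total length at most $W_1+J(\cS)$. We now ship $a_k$ to $b_{\pi(k)}$. The triangle inequality gives
\[
E_1\le W_1+2J(\cS)\le25J(G).
\]
Hence $E_1\le25E_0$ by Lemma \ref{lem:graph}.

For general measures, take any system $\cS$ with boundary $\mu^+-\mu^-$, and maps $P_j$ with finite range converging uniformly to the identity. By the atomic case and (F1), the optimal multi-paths between the measures $(P_j)_\#\mu^\pm$ have $J\le25J(\cS)+o(1)$. They have boundedly many components. Taking weak limits of their sources and targets along a subsequence, we obtain $E_1\le25J(\cS)$ from (F1).
\end{proof}

\section{The cell problems}

In this section $c=1$, $Y=[0,1]^m$, and $\lambda$ is Lebesgue measure on $Y$. We measure the excess needed to gather a source into full loads when the main flow has direction $\be$.

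\begin{definition}
A system $\cS$ is \emph{$0$-admissible} for a signed measure $\nu$ if $\nu+\partial\cS$ is an integer measure. It is \emph{$1$-admissible} for a measure $\nu$ if it consists of shipments $(\nu_k,\delta_{p_k})$ with $\sum_k\nu_k=\nu$. We set
\[
\Lambda_i(\nu;\be)=\inf\{\Ex(\cS;\be):\cS\text{ is $i$-admissible for }\nu\}.
\]
\end{definition}

In both cases $\nu$ must have integer total mass. The system need not stay near the support of $\nu$. The functionals $\Lambda_i$ are translation invariant and subadditive in $\nu$, and $\Lambda_0\le\Lambda_1$.

\begin{lemma}\label{lem:cell}
Let $i\in\{0,1\}$.
\begin{itemize}
\item[(a)] A measure $\nu$ on $Y$ of integer total mass, possibly signed if $i=0$, has an $i$-admissible system with $J\le C\|\nu\|^q$. In particular $\Lambda_i(\nu;\be)\le C\|\nu\|^q$.
\item[(b)] Let $\nu,\nu'$ be measures on $Y$ of the same integer mass $n$, and let $\cS$ be $i$-admissible for $\nu$. Then $\nu'$ has an $i$-admissible system $\cS'$ with $\nu'+\partial\cS'=\nu+\partial\cS$, such that passing from $\cS$ to $\cS'$ increases $J$ and $\Ex(\cdot\,;\be)$ by at most $Cn^{1-\alpha}\|\nu-\nu'\|^\alpha$.
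\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\nu\ge0$, apply Lemma \ref{lem:part} with $w=1$, ship each piece to a point of its support, and use (F2). If $\nu$ is signed, do this for $\nu^+$ and, with reversed shipments, for $\nu^-$. The two remainders have the same mass $r<1$. Shipping the first to the second costs at most $Cr^\alpha\le C\|\nu\|^q$.

(b) Write $\nu=\sum_{k=1}^n\nu_k$, where $\nu_k$ are the sources of $\cS$ if $i=1$, and $\nu_k=\nu/n$ if $i=0$. Remove $(\nu-\nu')^+$ from these pieces in proportion to their densities with respect to $\nu$, and refill each piece with a multiple of $(\nu'-\nu)^+$. This gives $\nu'=\sum\nu_k'$ with $\|\nu'_k\|=1$ and $\sum\|\nu_k-\nu_k'\|\le\|\nu-\nu'\|$. By (F2) and H\"older's inequality,
\[
\sum_kd_\alpha(\nu_k',\nu_k)\le Cn^{1-\alpha}\|\nu-\nu'\|^\alpha .
\]
For $i=0$ append the shipments $(\nu'_k,\nu_k)$. For $i=1$ replace $\nu_k$ by $\nu_k'$ and use the triangle inequality. By \eqref{eq:basic}, the change of the linear term obeys the same bound.
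\end{proof}

The constants of Theorem \ref{thm:main} are
\begin{equation}\label{eq:kappa}
\kappa_i:=\inf\{n^{-q}\Lambda_i(n\lambda;\be):n\ge1\text{ an integer},\ |\be|=1\}<\infty .
\end{equation}
The next result is a subadditivity argument in the manner of \cite{BHH,zador}.

\begin{proposition}\label{prop:limit}
As $n\to\infty$, $n^{-q}\Lambda_i(n\lambda;\be)\to\kappa_i$ uniformly in $\be$.
\end{proposition}

\begin{proof}
Fix $n_0$ and $\be_0$. Take the grid of side $\ell=(n_0/n)^{1/m}$ and turn it by a rotation sending $\be_0$ to $\be$. At most $n/n_0$ of its cubes lie in $Y$. The restriction of $n\lambda$ to each of them has mass $n_0$, and its value of $\Lambda_i(\cdot\,;\be)$ is $\ell\Lambda_i(n_0\lambda;\be_0)$. The rest of $n\lambda$ has integer mass at most $C\ell n$. Hence
\[
n^{-q}\Lambda_i(n\lambda;\be)\le n_0^{-q}\Lambda_i(n_0\lambda;\be_0)+C\ell^q
\]
by Lemma \ref{lem:cell}(a). Let $n\to\infty$ and take the infimum over $n_0,\be_0$.
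\end{proof}

\begin{lemma}\label{lem:robust}
Let $t\ge0$, and let $\nu$ be a signed measure on $Y$ of integer total mass. If $i=1$, assume also that $\nu\ge0$ and $\|(\nu-t\lambda)^+\|\le2$. Then
\[
\Lambda_i(\nu;\be)\ge\kappa_it^q-C\|\nu-t\lambda\|^q-C(1+t)^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil t\rceil+2$. For $i=0$, Lemma \ref{lem:cell}(a) gives
\[
\kappa_0n^q\le\Lambda_0(n\lambda;\be)\le\Lambda_0(\nu;\be)+C\|n\lambda-\nu\|^q .
\]
For $i=1$ we have $\|\nu\|\le n$. By relocating $(\nu-n\lambda)^+$ we obtain a measure $\nu'\le n\lambda$ with $\|\nu'\|=\|\nu\|$ and $\|\nu-\nu'\|\le4$. Both parts of Lemma \ref{lem:cell} then give
\[
\kappa_1n^q\le\Lambda_1(\nu';\be)+\Lambda_1(n\lambda-\nu';\be)\le\Lambda_1(\nu;\be)+Cn^{1-\alpha}+C(n-\|\nu\|)^q .
\]
It remains to note that $n-\|\nu\|\le\|n\lambda-\nu\|\le3+\|\nu-t\lambda\|$.
\end{proof}

\section{Asymptotics of the optimal costs}

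We now prove \eqref{eq:main}. Fix $\mu^-\perp\mu^+$, supported in a cube $U$, and put
\[
\sigma=\mu^+-\mu^-,\qquad\eps=c^{1/m},\qquad\Omega=\{x\in U:f(x)\neq0\}.
\]
The absolutely continuous parts of $\mu^\pm$ have the densities $f^\pm$. Let $u$ be a Kantorovich potential, that is, a $1$-Lipschitz function on $\R^m$ with $\langle\sigma,u\rangle=W_1$. Limits are taken along an arbitrary sequence $c\to0$.

For a fixed $A\ge1$ we use a grid of half-open cubes of side $h=A\eps$, whose position may depend on $c$. We consider only the cubes that meet $U$; for small $c$ there are at most $Ch^{-m}$ of them. Let $Q(x)$ be the cube containing $x$. \emph{Rescaling} a cube $Q$ means mapping it to $Y$ by a homothety, dividing masses by $c$ and dividing functions by $h$. The capacity becomes $1$, and $J$ and $\Ex$ are divided by $ch$. The rescaled restriction of a signed measure $\nu$ to $Q$ is denoted by $\nu_Q$. By the Lebesgue differentiation theorem,
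\begin{equation}\label{eq:leb}
\big\|\mu^\pm_{Q(x)}-A^mf^\pm(x)\lambda\big\|\to0\qquad\text{for a.e. }x\in U.
\end{equation}
For numbers $r_Q\ge0$, a direct calculation and H\"older's inequality give
\begin{equation}\label{eq:sums}
ch\sum_Qr_Q=\eps A^{1-m}\int r_{Q(x)}\,dx,\qquad ch\sum_Qr_Q^q\le C\eps\Big(c\sum_Qr_Q\Big)^q .
\end{equation}

\subsection{The upper bound}
We gather both measures into full loads and then match the loads. The following lemma is all that we need to know about Monge's problem.

\begin{lemma}\label{lem:potential}
One has $|\nabla u|=1$ a.e.\ in $\Omega$. If $u_c$ are $1$-Lipschitz and $\langle\sigma,u_c\rangle\to W_1$, then $\nabla u_c\to\nabla u$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
A plan between mutually singular measures gives no mass to the diagonal, and an optimal plan is concentrated on $\{u(y)-u(x)=|y-x|\}$. So almost every point of $\Omega$ is an endpoint of a segment on which $u$ has slope one. This proves the first claim for every Kantorovich potential. The average of two potentials is a potential, so all potentials have the same gradient a.e.\ in $\Omega$.

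Every locally uniform limit of $u_c-u_c(0)$ is a potential. Hence $\nabla u_c\to\nabla u$ weakly in $L^2(\Omega)$. The convergence is strong because $|\nabla u_c|\le1=|\nabla u|$ there.
\end{proof}

\begin{proposition}\label{prop:upper}
For $i=0,1$, $\ \limsup\eps^{-1}(E_i-W_1)\le\kappa_i\int|f|^q$.
\end{proposition}

\begin{proof}
Fix $\delta>0$. By Proposition \ref{prop:limit} and Lemma \ref{lem:cell}(a), there is $C_\delta\ge1$ such that $\Lambda_i(n\lambda;\be)<(\kappa_i+\delta)n^q+C_\delta$ for all $n$ and $\be$. The unit sphere is compact. So for each $n$ there is a \emph{finite} family $\mathcal F_n$ of $i$-admissible systems for $n\lambda$ such that, for every $\be$, one of them has
\begin{equation}\label{eq:template}
\Ex(\cdot\,;\be)<(\kappa_i+\delta)n^q+C_\delta .
\end{equation}
Fix $A\ge1$ such that $A^m|f|$ is a positive integer only on a null set; this excludes countably many $A$. Fix also an integer $L\ge1$.

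\emph{Step 1: Forming full loads.} For each cube let $n_Q=\lfloor\|\mu^-_Q\|\rfloor$, and let $\nu^Q$ be the multiple of $\mu_Q^-$ of mass $n_Q$. Let $\be_Q$ be the direction of the mean of $\nabla u$ over $Q$, chosen arbitrarily if the mean vanishes. If $1\le n_Q\le L$, take a member of $\mathcal F_{n_Q}$ satisfying \eqref{eq:template} for $\be_Q$. Lemma \ref{lem:cell}(b) turns it into an $i$-admissible system $\cS_Q$ for $\nu^Q$. If $n_Q>L$, take the system for $\nu^Q$ given by Lemma \ref{lem:cell}(a). Scale all these systems back. The cubes with $n_Q>L$ cost at most
\begin{equation}\label{eq:heavy}
Cch\sum_{n_Q>L}n_Q^q\le ChL^{-1/m}\sum_Qcn_Q\le C\eps AL^{-1/m}.
\end{equation}
The unused part of $\mu^-$ has mass at most $Cch^{-m}=CA^{-m}$. Apply Lemma \ref{lem:part} to it with $w=c$, and ship each piece to a point of its support. This costs at most
\begin{equation}\label{eq:left}
Cc\,(A^{-m}/c)^q=C\eps A^{1-m}
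\end{equation}
and leaves a remainder $\rho^-$ of mass less than $c$. Call the whole system $\cS^-$.

Repeat the construction with $\mu^+$ and $-u$, and reverse all shipments, to obtain $\cS^+$ and $\rho^+$. The masses of $\rho^\pm$ agree, since both equal $\|\mu^-\|$ modulo $c$. Let $\cS$ consist of $\cS^-$, $\cS^+$ and the shipment $(\rho^-,\rho^+)$, which costs at most $Cc=o(\eps)$. For fixed $\delta,A,L$ we have $J(\cS)=O(\eps)$.

\emph{Step 2: Matching the loads.} By construction, $\sigma-\partial\cS=c\sum_k(\delta_{y_k}-\delta_{x_k})$ for some points $x_k,y_k$. When $i=1$, we take for $x_k$ the endpoints of the shipments of $\cS^-$ and for $y_k$ the starting points of those of $\cS^+$. Let $\pi$ and $u_c$ be optimal in \eqref{eq:match}. For $i=0$, append the edges of weight $c$ from $x_k$ to $y_{\pi(k)}$. For $i=1$, merge each such edge with the two corresponding shipments, using the triangle inequality. In both cases
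\begin{equation}\label{eq:dual}
E_i\le J(\cS)+\langle\sigma-\partial\cS,u_c\rangle\le W_1+\Ex(\cS;u_c).
\end{equation}
Since $\langle\sigma-\partial\cS,u_c\rangle\ge\langle\sigma-\partial\cS,u\rangle$, \eqref{eq:basic} gives $\langle\sigma,u_c\rangle\ge W_1-2J(\cS)$. Thus Lemma \ref{lem:potential} applies to $u_c$.

\emph{Step 3: Estimating the excess.} Let $1\le n_Q\le L$, and let $u_{c,Q}$ be the rescaling of $u_c$, normalized to vanish at $0$. Since $\mathcal F_1,\dots,\mathcal F_L$ are finite, the measures $\partial\cS_Q$ have bounded variation and are supported in a ball $B(0,R)$, uniformly in $c$ and $Q$. Therefore
\[
\Ex(\cS_Q;u_{c,Q})\le(\kappa_i+\delta)n_Q^q+C_\delta+C'\omega_Q,
\]
where $C'$ is independent of $c$ and $Q$, and
\[
\omega_Q=\|\nu^Q-n_Q\lambda\|^\alpha+\sup_{|y|\le R}|u_{c,Q}(y)-\be_Q\cdot y| .
\]
Put $\omega_Q=0$ for the other cubes. The numbers $\omega_Q$ are uniformly bounded, and we claim that $\omega_{Q(x)}\to0$ in measure.

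By \eqref{eq:leb} and the choice of $A$, for a.e.\ $x$ we eventually have $n_{Q(x)}=\lfloor A^mf^-(x)\rfloor$. This settles the points with $f^-(x)=0$. At almost every other point, the first term of $\omega_{Q(x)}$ tends to zero and $\be_{Q(x)}\to\nabla u(x)$. Moreover,
\[
|\nabla u_c-\nabla u(x)|\le\mathbf 1_\Omega|\nabla u_c-\nabla u|+|\nabla u-\nabla u(x)|+2\cdot\mathbf 1_{\R^m\setminus\Omega}.
\]
Take means over $B(x,(R+\sqrt m)h)$. The mean of the first term on the right tends to zero in $L^1(dx)$ by Lemma \ref{lem:potential}. The other two means tend to zero for a.e.\ $x\in\Omega$. Finally, by the Arzel\`a--Ascoli theorem, a $2$-Lipschitz function on $B(0,R)$ which vanishes at $0$ is uniformly small if its gradient is small in $L^1$. The claim follows.

By \eqref{eq:sums}, bounded convergence, \eqref{eq:heavy}, \eqref{eq:left} and \eqref{eq:basic},
\[
\limsup\eps^{-1}\Ex(\cS^-;u_c)\le(\kappa_i+\delta)\int(f^-)^q+CC_\delta A^{1-m}+CAL^{-1/m}.
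\]
The same holds for $\cS^+$ and $f^+$. Insert both bounds in \eqref{eq:dual}, and let $L\to\infty$, then $A\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{The lower bound}
We first show that a long component with bounded excess has a trunk, which can be removed near both of its ends. The proof uses the integral of $\theta^{\alpha-1}$ along curves, as in the theory of the landscape function \cite{landscape}.

\begin{lemma}\label{lem:trunk}
Let the capacity be $1$. For $K\ge1$ and $0<\delta<1/2$ there is $R=R(K,\delta,\alpha)$ with the following property. Let $(a,b)$ be a shipment with $a\perp b$ and $a\ne0$, let $\eta$ be a good decomposition of an optimal path $T$ from $a$ to $b$, and let $v$ be smooth and $1$-Lipschitz. Suppose that
\begin{equation}\label{eq:trunkhyp}
X:=\Ex((a,b);v)\le K\|a\|,\qquad\eta(\{\gamma:\cH^1(\gamma)\ge R\})\ge\tfrac12\|a\| .
\end{equation}
Then there are points $p,p'$ and measures $a'\le a$, $b'\le b$ of equal mass $w\ge1-\delta$, supported in $B(p,R)$ and $B(p',R)$ respectively, such that
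\[
\Ex((a'/w,\delta_p);v)+\Ex((\delta_{p'},b'/w);v)\le(X+\delta)/w .
\]
\end{lemma}

\begin{proof}
We identify curves with their images and set $\theta(z)=\eta(\Gamma_z)\le1$ for every $z$. The function $g$ in \eqref{eq:exint} increases on $[0,\theta_*]$, where $\theta_*=\alpha^{1/(1-\alpha)}$, and $g'\ge-1$. Put
\[
K_1=\frac{8K}{1-\alpha},\quad K_2=\frac{4K_1}{1-\alpha},\quad\delta'=\frac{\delta\theta_*}{12},\quad R_1=K_1\exp(2K_2/\delta'),\quad R=10R_1 .
\]

\emph{Step 1: A central curve.} For a curve $\gamma$ from $x$ to $y$ let
\[
\chi(\gamma)=\int_\gamma(\theta^{\alpha-1}-1)\,d\cH^1+\big(\cH^1(\gamma)-v(y)+v(x)\big).
\]
Both terms are nonnegative, and $\int\chi\,d\eta=X$ by Fubini's theorem. Along any subarc of $\gamma$, the increment of $v$ is at least the length of the subarc minus $\chi(\gamma)$. Since $\theta^{\alpha-1}-1\ge(1-\alpha)(1-\theta)$, we also have
\begin{equation}\label{eq:overlap}
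\int\cH^1(\gamma\setminus\gamma')\,d\eta(\gamma')\le\int_\gamma(1-\theta)\,d\cH^1\le\frac{\chi(\gamma)}{1-\alpha}.
\end{equation}
Hence the function $\gamma'\mapsto\chi(\gamma')+\int\cH^1(\gamma\setminus\gamma')\,d\eta(\gamma)$ has $\eta$-integral at most $K_1\|a\|/4$. By \eqref{eq:trunkhyp} and Chebyshev's inequality, it is at most $K_1$ at some curve $\gamma_0$ of length $\ell_0\ge R$. Parametrize $\gamma_0$ by arc length and set
\[
D(\gamma)=\chi(\gamma)+\cH^1(\gamma\setminus\gamma_0),\qquad\text{so that}\qquad\int D\,d\eta\le2K_1 .
\]

\emph{Step 2: Two cutting points.} For $0<s<\ell_0$ let
\[
\phi(s)=\big(1-\theta(\gamma_0(s))\big)+\big(1-\theta(\gamma_0(\ell_0-s))\big)+\eta(\{D>s\}).
\]
Then $\int\phi\,ds\le K_2$ by \eqref{eq:overlap}. As $\int_{K_1}^{R_1}\delta'\,ds/s=2K_2$, we can fix $s\in[K_1,R_1]$ with $s\phi(s)\le\delta'$. Write $\phi=\phi(s)$ and note that $\phi\le\min(\delta,\theta_*/2)$. Let $p=\gamma_0(s)$ and $p'=\gamma_0(\ell_0-s)$. Let $\eta'$ be the restriction of $\eta$ to the curves that contain $p$ and $p'$ and have $D\le s$. Its mass $w$ is at least $1-\phi$. Let $a',b'$ be the distributions of its initial and final points.

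Take one of these curves $\gamma$, and let $\ell$ be its length before $p$. It starts at a point where $v\le v(p)-\ell+\chi(\gamma)$. On the other hand, $v\ge v(p)-s-K_1\ge v(p)-2s$ on all of $\gamma_0$. The values of $v$ between these two levels are therefore taken on $\gamma\setminus\gamma_0$, and
\[
\cH^1(\gamma\setminus\gamma_0)\ge\ell-\chi(\gamma)-2s .
\]
Thus $\ell\le3s$. In the same way, the length of $\gamma$ after $p'$ is at most $3s$. The closed balls $\overline B(p,3s)$ and $\overline B(p',3s)$ are disjoint, because $v(p')-v(p)\ge\ell_0-2s-K_1>6s$.

\emph{Step 3: The excess of the two ends.} Integrate the parts of the curves before $p$ against $\eta'$. This gives a path $S$ from $a'$ to $w\delta_p$, supported in $\overline B(p,3s)$. It has the orientation $\xi$ of $T$ and a multiplicity $\theta'\le\theta$ with $\int\theta'\,d\cH^1\le3s$.

Suppose that a point $z\ne p$ is visited before $p$ by a set of curves of positive $\eta'$-measure. Then the curves that visit $z$ after $p$ form a null set. Otherwise, equal amounts of arcs from $z$ to $p$ and from $p$ to $z$ would form a nonzero subcurrent of $T$ without boundary, contrary to (F3). Hence $\theta-\theta'\le\|a\|-w\le\phi$ wherever $\theta'>0$. At such points, either $\theta\le\theta_*$ and $g(\theta')\le g(\theta)$, or $\theta'\ge\theta_*/2$ and $g(\theta')\le g(\theta)+\phi$. In all cases $g(\theta')\le g(\theta)+2\phi\theta'/\theta_*$, and so
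\[
\Ma(S)-\langle\partial S,v\rangle\le\int_{M\cap\overline B(p,3s)}\big[g(\theta)+\theta(1-\nabla v\cdot\xi)\big]d\cH^1+\frac{6s\phi}{\theta_*}.
\]
The last term is at most $\delta/2$. Since $w^{-\alpha}\le w^{-1}$, the left side is at least $w\Ex((a'/w,\delta_p);v)$. Add the corresponding inequality at $p'$ and use \eqref{eq:exint}.
\end{proof}

From now on, fix $0<\delta<1/2$, and let $v$ be the convolution of $u$ with a standard mollifier of radius $\delta\eps$. Then $v$ is smooth and $1$-Lipschitz, and $\langle\sigma,v\rangle\ge W_1-C\delta\eps$. By Proposition \ref{prop:upper}, $E_i-W_1\le C\eps$ for small $c$. The constants $C$ do not depend on $\delta$ or $A$.

\begin{lemma}\label{lem:short}
Let $i\in\{0,1\}$. There is a constant $B\ge1$, depending on $\delta$ but not on $c$, such that for all small $c$ there is a system $\cS$ with the following properties.
\begin{itemize}
\item[(1)] $\Ex(\cS;v)\le E_i-W_1+C\delta\eps$.
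\item[(2)] $c\sum_{(a,b)\in\cS}\diam\spt(a+b)\le B\eps$.
\item[(3)] If $i=0$, there is a signed measure $\rho$ with $\|\rho\|\le2c$ such that $(\sigma-\rho-\partial\cS)/c$ is an integer measure.
\item[(4)] If $i=1$, then $\cS$ consists of collecting shipments $(a_k,c\delta_{p_k})$ and distributing shipments $(c\delta_{p'_k},b_k)$, $1\le k\le N$, with
\[
\sum_ka_k\le(1+2\delta)\mu^-,\qquad\sum_kb_k\le(1+2\delta)\mu^+,\qquad Nc\ge\|\mu^-\|-C\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case $i=0$.} Fix an integer $n\ge2$ with $n^{q-\alpha}\le\delta$. Apply Lemma \ref{lem:part} to $\mu^\pm$ with $w=c/n$, call the remainders $\rho^\pm$, and put $\rho=\rho^+-\rho^-$. Let the system $\mathcal A$ send each piece of $\mu^-$ to a point of its support, and supply each piece of $\mu^+$ from a point of its support. Then
\[
J(\mathcal A)\le Cc^{1-\alpha}(c/n)^\alpha(n/c)^q\le C\delta\eps,
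\]
and $\mathcal A$ contributes at most $Cn^q\eps$ to the sum in (2).

The signed measure $\sigma'=\sigma-\rho-\partial\mathcal A$ is $c/n$ times an integer measure. Also, $\sigma-\sigma'$ is the boundary of a system of cost at most $J(\mathcal A)+Cc\le C\delta\eps$. By Lemmas \ref{lem:graph} and \ref{lem:round}, there is a graph $G$ with weights in $(c/n)\Z$ such that $\partial G=\sigma'$ and $J(G)\le E_0+C\delta\eps$. By \eqref{eq:basic},
\[
\Ex(G;v)\le E_0-W_1+C\delta\eps\le C\eps .
\]
Delete the edges of weight $0$ or $c$. Each remaining edge $e$ has excess at least $c|e|\min_{0<j<n}g(j/n)$, and this minimum is positive. So these edges together with $\mathcal A$ satisfy (1), (2) and (3).

\emph{Case $i=1$.} Take an optimal multi-path and good decompositions of its components. Its excess with respect to $v$ is at most $E_1-W_1+C\delta\eps\le C\eps$. We apply Lemma \ref{lem:trunk} with $K=1/\delta$ to each component, measuring mass in units of $c$ and length in units of $\eps$.

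A component that violates the first condition in \eqref{eq:trunkhyp} has excess greater than $\eps/\delta$ times its mass. Such components have total mass at most $C\delta$. Next, the endpoints of all the curves define a plan $\pi_c\in Plan(\mu^-,\mu^+)$. The components that violate the second condition have total mass at most $2\pi_c(\{|x-y|\le R\eps\})$. This tends to zero, because every weak limit of $\pi_c$ lies in $Plan(\mu^-,\mu^+)$ and so gives no mass to the diagonal.

The $N$ remaining components have masses in $[(1-\delta)c,c]$, so $\|\mu^-\|-C\delta\le Nc\le C$. Replace each of them by the two shipments of Lemma \ref{lem:trunk}. As $1/(1-\delta)\le1+2\delta$, this gives (4). The sum in (2) is at most $4NcR\eps$. The excess is at most $(1+2\delta)(E_1-W_1+C\delta\eps+Nc\delta\eps)$, which gives (1).
\end{proof}

\begin{proposition}\label{prop:lower}
For $i=0,1$, $\ \liminf\eps^{-1}(E_i-W_1)\ge\kappa_i\int|f|^q$.
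\end{proposition}

\begin{proof}
Take $\cS$ from Lemma \ref{lem:short} and fix $A\ge1$. A set of diameter $\ell$ fails to lie in one cube of a randomly translated grid with probability at most $m\ell/h$. By (2), we can place the grid so that the system $\cS_\times$ of shipments not contained in one cube has at most $mB/(Ac)$ members. Let $\cS_Q$ be the rescaling of the shipments contained in $Q$.

Put $t_Q=\|\sigma_Q\|$. Call $Q$ \emph{good} if some unit vector $\be_Q$ satisfies $|\nabla v-\be_Q|\le\delta/B$ on $Q$, and if
\[
\|\sigma_Q+t_Q\lambda\|\le1\quad\text{(a source cube)}\qquad\text{or}\qquad\|\sigma_Q-t_Q\lambda\|\le1\quad\text{(a target cube)}.
\]
If $x$ is a Lebesgue point of $\nabla u$, then $\sup_{Q(x)}|\nabla v-\nabla u(x)|\to0$, since $h/(\delta\eps)$ is fixed. By Lemma \ref{lem:potential} and \eqref{eq:leb}, for a.e.\ $x\in\Omega$ the cube $Q(x)$ is eventually good and $t_{Q(x)}\to A^m|f(x)|$. Fatou's lemma and \eqref{eq:sums} give
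\begin{equation}\label{eq:fatou}
\liminf\ \frac{ch}{\eps}\sum_{Q\text{ good}}t_Q^q\ge\int|f|^q .
\end{equation}
For a shipment $(a,b)$ in a good cube, replacing $v$ by $\be_Q\cdot x$ changes the excess by at most $(\delta/B)\,c\diam\spt(a+b)$. By (1) and (2),
\begin{equation}\label{eq:split}
E_i-W_1+C\delta\eps\ge ch\sum_{Q\text{ good}}\Ex(\cS_Q;\be_Q).
\end{equation}

Let $Q$ be a good source cube. If $i=0$, then (3) shows that $\cS_Q$ is $0$-admissible for $\nu=(\rho+\partial\cS_\times-\sigma)_Q$, and
\[
\|\nu-t_Q\lambda\|\le1+r_Q,\qquad r_Q:=\|(\rho+\partial\cS_\times)_Q\| .
\]
If $i=1$, keep only the collecting shipments of $\cS_Q$. They are $1$-admissible for a measure $\nu\le(1+2\delta)\mu_Q^-$. Since $\mu_Q^-=(-\sigma_Q)^+$, we have $\|\mu^-_Q-t_Q\lambda\|\le1$. With $t=(1+2\delta)t_Q$ it follows that $\|(\nu-t\lambda)^+\|\le2$ and
\[
\|\nu-t\lambda\|\le2+r_Q,\qquad r_Q:=(1+2\delta)\|\mu_Q^-\|-\|\nu\| .
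\]
Target cubes are treated in the same way after reversing the shipments and $\be_Q$. In all cases Lemma \ref{lem:robust} gives
\begin{equation}\label{eq:percube}
\Ex(\cS_Q;\be_Q)\ge\kappa_it_Q^q-Cr_Q^q-C(1+t_Q)^{1-\alpha}.
\end{equation}

By (3), (4) and the choice of the grid, $c\sum r_Q\le C(\delta+B/A)$ for small $c$. Also $\sum_Q(1+t_Q)\le CA^mh^{-m}$, so H\"older's inequality gives
\[
ch\sum_Q(1+t_Q)^{1-\alpha}\le C\eps A^{1-m\alpha}.
\]
Combining these bounds with \eqref{eq:sums} and \eqref{eq:fatou}--\eqref{eq:percube}, we obtain
\[
\liminf\frac{E_i-W_1}{\eps}\ge\kappa_i\int|f|^q-C\delta-C(\delta+B/A)^q-CA^{1-m\alpha}.
\]
Here $m\alpha>m-1\ge1$. Let $A\to\infty$ and then $\delta\to0$.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} prove \eqref{eq:main}.

\section{Case study: Uniform source}

It remains to prove the assertions of Theorem \ref{thm:main} about the constants. In this section $c=1$. By Proposition \ref{prop:limit} we may take $\be$ to be the last coordinate vector, which we call upward.

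\begin{proposition}\label{prop:positive}
$\kappa_0>0$.
\end{proposition}

\begin{proof}
Let $\cS$ be $0$-admissible for $n\lambda$, and let $T_k$ be optimal paths for its shipments, with carriers $M_k$ and multiplicities $\theta_k\le1$. The function $g$ is concave and vanishes at $0$ and $1$, so \eqref{eq:exint} gives
\[
\Ex(\cS;\be)\ge2g(1/2)\sum_k\int_{M_k}\dist(\theta_k,\Z)\,d\cH^1 .
\]
Let $r_0$ be the radius of a ball of volume $1/(2n)$. For large $n$, $Y$ contains at least $n/C$ disjoint balls $B(x,r_0)$. For a.e.\ $r<r_0$, the outward flux of $\sum T_k$ through $\partial B(x,r)$ is a signed sum of the multiplicities at the crossing points. Modulo $1$ it equals $n\lambda(B(x,r))\le1/2$. Since $\dist(\cdot,\Z)$ is even and subadditive, the sum of $\dist(\theta_k,\Z)$ over these points is at least $n\lambda(B(x,r))$. By the coarea inequality, each ball contributes at least
\[
\int_0^{r_0}n\lambda(B(x,r))\,dr\ge n^{-1/m}/C
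\]
to the sum of integrals above. Hence $\Ex(\cS;\be)\ge n^q/C$.
\end{proof}

To separate the constants, we show that a multi-path must spend a definite amount on edges of small weight, and that most of this amount can be saved in Problem \ref{P0}.

Let $L$ be a large multiple of $2^m$, let $n=L^m$, and let $\lambda_L$ be Lebesgue measure on $[0,L]^m$. By scaling, $\Lambda_i(\lambda_L;\be)/n=n^{-q}\Lambda_i(n\lambda;\be)$. Call the numbers $2^{-k}$, $k\ge0$, dyadic, and fix a dyadic $\tau_0\le1/4$. Let $\nu$ be obtained from $\lambda_L$ by concentrating the mass of each cube of a dyadic grid at its centre. We take this grid so fine, depending on $L$ and $\tau_0$, that the following hold.
\begin{itemize}
\item Every ball of volume at least $\tau_0/2$ has $\nu$-mass at most twice its volume.
\item $\Lambda_0(\nu;\be)\ge\kappa_0n-1$.
\item There is a graph $G$ with $\Ex(G;\be)\le\Lambda_1(\lambda_L;\be)+1$ which consists of $n$ trees, the $k$-th carrying a measure $\nu_k$ to $\delta_{p_k}$, where $\sum\nu_k=\nu$.
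\end{itemize}
The last two properties follow from (F1). For the second, append $n$ copies of $(\lambda_L/n,\nu/n)$ to a system which is $0$-admissible for $\nu$. For the third, discretize the sources of a nearly optimal $1$-admissible system for $\lambda_L$. Define
\[
\Phi(\tau)=\sum_{e\in G,\ w(e)\le\tau}w(e)^\alpha|e|,\qquad\Psi(\tau)=\sum_{e\in G,\ w(e)\le1/2}\min(w(e),\tau)\,|e| .
\]

\begin{lemma}\label{lem:cover}
For $\tau_0\le\tau\le1/4$ one has $\Psi(\tau)\ge n\tau^{1/m}/C_m$, where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
The $k$-th tree is directed towards $p_k$. Choose a vertex $p_k'$ whose subtree contains more than half of $\nu_k$, and whose subtree is minimal with this property. All edges of this subtree have weight at most $1/2$. Together, the $n$ subtrees carry a measure $\nu'\le\nu$ with $\|\nu'\|\ge n/2$ to the points $p_k'$.

Let $r$ be the radius of a ball of volume $\tau/2$. If $B(x,r)$ contains no $p_k'$, the edges of the subtrees that start in $B(x,r)$ and end outside it have total weight at least $\nu'(B(x,r))$. As $\nu'(B(x,r))\le\tau$, this remains true when each weight $w$ is replaced by $\min(w,\tau)$. A given edge $e$ is counted for a set of centres $x$ of volume at most $C_mr^{m-1}|e|$. The excluded centres have volume at most $n\tau/2$. Integration in $x$ gives
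\[
C_mr^{m-1}\Psi(\tau)\ge\frac\tau2\|\nu'\|-\frac{n\tau}2\cdot\tau\ge\frac{n\tau}8 ,
\]
which proves the lemma.
\end{proof}

We now use the freedom of Problem \ref{P0}. Write $\equiv$ for equality up to an integer measure, and put
\[
\beta=\alpha-1+\frac{2-\alpha}m,\qquad\text{so that}\qquad\alpha-q<\beta<\alpha .
\]
Gathering $\nu$ into atoms of mass $\tau$ within cubes costs about $\tau^{\alpha-q}$ per unit volume. The next lemma does better.

\begin{lemma}\label{lem:boxes}
For each dyadic $\tau\in[\tau_0,1]$ there are a measure $\zeta$ such that $\zeta/\tau$ is an integer measure, a translation $\mathsf t$, and graphs $H,H'$ with
\[
\nu+\partial H\equiv\zeta,\qquad\mathsf t_\#\zeta+\partial H'\equiv\nu,\qquad\Ex(H;\be)+\Ex(H';\be)\le C_mn\tau^\beta .
\]
The constant $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
For $\tau=2^{-k}$ let $b=2^{-\lceil k(2-\alpha)/m\rceil}$ and $\ell=\tau/b^{m-1}$. These are powers of two with
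\[
b\tau^{\alpha-1}\le\tau^\beta,\qquad\ell\le2^{m-1}\tau^\beta .
\]
Tile $[0,L]^m$ by boxes with horizontal side $b$ and height $\ell$. We may assume that the grid defining $\nu$ refines these finitely many tilings, so each box has $\nu$-mass $\tau$. Let $\zeta$ have an atom of mass $\tau$ at the centre of the bottom face of each box, and let $\mathsf t$ be the translation by $\ell\be$.

For $0<w<1$, the upward edge from $y$ to $y+s\be$ with weight $1-w$ has boundary
\[
(1-w)(\delta_{y+s\be}-\delta_y)\equiv w(\delta_y-\delta_{y+s\be}).
\]
Its excess is $g(1-w)s\le ws$. Up to an integer measure, it therefore moves the mass $w$ \emph{downward} at a linear cost.

To build $H$, use such edges to move every atom of $\nu$ down to the bottom face of its box. Then join the projected atoms to the centre of the face by an optimal graph. The excess of this graph equals its cost, since its boundary lies in a horizontal plane. We apply (F2) in dimension $m-1$. Its constant is bounded in terms of $m$ alone, because $1-(m-1)(1-\alpha)\ge1/m$. Each of the $n/\tau$ boxes thus contributes at most $\tau\ell+C_mb\tau^\alpha\le C_m\tau^{1+\beta}$.

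To build $H'$, distribute the mass $\tau$ from the centre of each top face to the projections of the atoms of the box on that face. Then move it down to the atoms. The same estimate applies.
\end{proof}

\begin{theorem}\label{thm:gap}
One has $\kappa_0<\kappa_1$. For fixed $m$, as $\alpha\downarrow q$, $\kappa_0$ stays bounded and $\kappa_1\to\infty$.
\end{theorem}

\begin{proof}
Let $\Delta=(\Ex(G;\be)-\Lambda_0(\nu;\be))/n$. Then $0\le\Delta\le\kappa_1-\kappa_0+o(1)$ as $L\to\infty$.

Take a dyadic $\tau\in[\tau_0,1]$ and the graphs of Lemma \ref{lem:boxes}. The edges of $H'$ and $G$ together form a graph whose boundary is $\equiv-\mathsf t_\#\zeta$, and hence is $\tau$ times an integer measure. Round this graph by Lemma \ref{lem:round}. The boundary is unchanged, so the excess drops by at least $(1-2^{\alpha-1})\Phi(\tau/2)$. Together with the translate of $H$ by $\mathsf t$, the rounded graph is $0$-admissible for $\mathsf t_\#\nu$. By translation invariance,
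\[
\Lambda_0(\nu;\be)\le\Ex(G;\be)+C_mn\tau^\beta-(1-2^{\alpha-1})\Phi(\tau/2).
\]
Therefore
\[
\Phi(s)\le Cn(\Delta+s^\beta)\qquad\text{for all dyadic }s\in[\tau_0,1/2].
\]

If $w\le\tau_0$, then $w\le\tau_0^{1-\alpha}w^\alpha$. If $s/2<w\le s$, then $\tau_0\le2\tau_0s^{-\alpha}w^\alpha$. Summing over dyadic $s\in[\tau_0,1/2]$ and using $\beta<\alpha$, we find
\[
\Psi(\tau_0)\le2\tau_0\sum_ss^{-\alpha}\Phi(s)\le Cn\big(\tau_0^{1-\alpha}\Delta+\tau_0^{(2-\alpha)/m}\big).
\]
Compare this with Lemma \ref{lem:cover} and let $L\to\infty$. We obtain
\[
\tau_0^{1/m}\le C\tau_0^{1-\alpha}(\kappa_1-\kappa_0)+C\tau_0^{(2-\alpha)/m},
\]
with $C$ independent of $\tau_0$. Since $2-\alpha>1$, the last term is smaller than the left side when $\tau_0$ is small. Hence $\kappa_1>\kappa_0$.

For $\tau=1$ the graph $H$ is $0$-admissible for $\nu$, so $\kappa_0\le C_m$ for all $\alpha\in(q,1)$. On the other hand, $g(w)\ge(1-2^{\alpha-1})w^\alpha$ for $w\le1/2$, and
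\[
w^\alpha=\alpha(1-\alpha)\int_0^\infty\min(w,\tau)\,\tau^{\alpha-2}\,d\tau .
\]
It follows that
\[
\Ex(G;\be)\ge(1-2^{\alpha-1})\,\alpha(1-\alpha)\int_{\tau_0}^{1/4}\Psi(\tau)\,\tau^{\alpha-2}\,d\tau .
\]
Apply Lemma \ref{lem:cover}, and let $L\to\infty$ and then $\tau_0\to0$. This gives
\[
\kappa_1\ge\frac{(1-2^{\alpha-1})\,\alpha(1-\alpha)}{4C_m(\alpha-q)},
\]
which tends to infinity as $\alpha\downarrow q$.
\end{proof}

Proposition \ref{prop:positive} and Theorem \ref{thm:gap} complete the proof of Theorem \ref{thm:main}.

\end{document}
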